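# The Worst-Case Cost of Few Power Levels in Scheduling under Hard Deadline Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-division downlink with real-time (RT) and non-real-time (NRT) users, the optimal Lambert policy can give every user in a slot a different power. We ask how much payload is lost when only $m$ powers are available. We give $m$ explicit offsets from the slot's mean power that retain a fraction $\cos^2\frac{\pi}{2m+2}$ of every user's payload with no extra time or energy, provided one user per slot may use two levels. This holds for any number of users and any fading law. Over all links whose energy per bit is concave in the power, these offsets are the unique minimax choice. For Shannon rates and levels chosen freely in each slot, the worst-case loss is $1/2$ for one level and $(\ell^2/24+o(1))/m^2$ as $m\to\infty$, where $\ell\approx3.87$ is an explicit integral. If the levels are fixed over all slots, again with one split user per slot, the worst-case loss has order $\min\{1,(\log\Gamma)^2/m^2\}$ for a peak-to-average power ratio $\Gamma\ge2$.

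## I. Introduction

Ewaisha and Tepedelenlioğlu [1], [2] studied a base station (BS) that serves deadline packets and elastic traffic one after another within each slot. They showed that the optimal RT power is given by the Lambert function and decreases with the channel gain. On on-off channels all scheduled RT users receive the same power [3]. Under continuous fading, the users below the peak power almost surely receive different powers, so the BS must retune between packets. This raises the question of how much the retuning is worth, and how many levels recover most of its value.

Equal-power and variable-power time division were already compared in [4]. For a single link, [5] bounds the additive loss of constant-power water-filling, and [6] optimizes a few rates and powers for a given fading law. High-resolution quantization theory [7] gives losses of order $m^{-2}$ with constants that depend on the source distribution, and [8] applies it to resource allocation. The proof of Theorem 3 borrows companding from [7] and the idea of a least favorable source from minimax companding [9].

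We know of no earlier multiplicative $m$-level guarantee that protects every deadline and is uniform in the number of users and their gains. The difficulty is that Lambert powers can span an arbitrarily wide range, and rounding must respect a time budget and an energy budget together. Our results are the following.

- A ladder of $m$ offsets from the slot's mean power retains $\cos^2\frac{\pi}{2m+2}$ of the payload, splitting at most one user. No other ladder does as well on all links with concave energy per bit (Theorems 1 and 2).
- For the Shannon rates of [1] and levels chosen freely in each slot, we find the exact worst case for one level and the sharp asymptotic constant for many levels (Theorem 3).
- For levels that never change, we find the worst-case loss up to absolute constants. It necessarily grows with the peak-to-average ratio (Theorem 4).

Sections II and III give the model and the problem. Section IV contains the algorithm and all proofs. Section V evaluates the bounds, and Section VI concludes.

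## II. System Model

### A. Packet Arrival Model

We use the model of [1]. Slots last $T$ seconds and packets have length $L$. Each RT user must receive a prescribed fraction of its packets in the slots in which they arrive. NRT packets pass an admission controller and wait in queues that must be stable. The BS has an average power limit $P_{\rm avg}$ and a peak limit $P_{\max}$, and it knows the gains at the start of each slot. Our achievability results need no assumption on the laws of the arrivals or the gains.

### B. Service Model

Users are served sequentially, and the BS may idle. At power $x$, user $i$ has rate $R_i(x)$. In [1] this is the *Shannon rate* $\log(1+\gamma_ix)$. Logarithms are natural.

We call $R:(0,\infty)\to(0,\infty)$ *regular* if the energy per unit of data, $x/R(x)$, is concave. For $\kappa\ge0$, the rate $R(x)=\log\big(1+\frac{\gamma x}{1+\kappa\gamma x}\big)$ is regular, because

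$$\frac{x}{R(x)}=\frac1\gamma\int_0^1\big(1+(1+\kappa)\gamma x\big)^{t}(1+\kappa\gamma x)^{1-t}\,dt .$$

This covers Shannon rates ($\kappa=0$) and links with signal-proportional distortion. Sums of regular rates are regular, since the harmonic mean of positive concave functions is concave. Multicarrier and multiantenna links with a fixed input shape are therefore covered as well.

## III. Problem Formulation

Fix a reference policy, such as the Lambert-Strict algorithm of [1]. In a given slot it serves users $1,\dots,n$ for durations $\mu_i>0$ at powers $P_i\in(0,P_{\max}]$, with $\sum_i\mu_i\le T$. Write

$$D_i=\mu_iR_i(P_i),\qquad E=\sum_i\mu_iP_i$$

for the data sent to user $i$ and the energy spent. Another allocation *retains the fraction $\alpha$* if it sends $\alpha D_i$ to every user $i$ in time at most $T$, with energy at most $E$ and powers at most $P_{\max}$. A user is *split* if it is served at more than one power.

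Suppose that the same $\alpha$ is retained in every slot. The system with packet length $\alpha L$ then follows the reference sample path. It admits the same packets, meets the same deadlines and satisfies the power constraints, and its NRT queues are $\alpha$ times the reference queues. Thus every set of delivery ratios and packet throughputs achievable with length $L$ remains achievable with length $\alpha L$. We call $1-\alpha$ the *loss*.

We seek the largest $\alpha$ that can be guaranteed under each of three restrictions.

1. **Fixed offsets.** A ladder $0<p_1<\dots<p_m$ is chosen in advance. The levels in a slot are $\min\{p_jE/T,P_{\max}\}$.
2. **Free levels.** Any $m$ levels may be chosen in each slot.
3. **Fixed levels.** The same $m$ levels are used in all slots. Here the per-slot energy budget is replaced by the long-run limit $P_{\rm avg}$.

## IV. Proposed Algorithm

We first decouple the users by putting a price on time. We then treat the three restrictions in order.

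### A. Decoupling Across Users

**Lemma 1.** *Let $\mathcal X$ be a finite set of positive powers, and let $s,E'>0$. Suppose that for every $\nu>0$,*

$$\sum_iD_i\min_{x\in\mathcal X}\frac{x+\nu}{R_i(x)}\le s(E'+\nu T).\tag{1}$$

*Then the amounts $D_i/s$ can be sent with powers in $\mathcal X$, within time $T$ and energy $E'$. At most one user is split, and it uses two levels.*

*Proof.* The (time, energy) pairs of the allocations on $\mathcal X$ that send $D_i/s$ form a compact convex set. The minimum of energy $+\,\nu\cdot$time on this set is the left side of (1) divided by $s$.

If the set missed the quadrant $(-\infty,T]\times(-\infty,E']$, a linear functional with nonnegative coefficients would separate the two strictly. By compactness both coefficients could be taken positive, contradicting (1). Hence the linear program

$$\min\sum_{i,x}x\,t_{ix}\quad\text{s.t.}\quad\sum_xt_{ix}R_i(x)=\frac{D_i}{s}\ \ \forall i,\quad\sum_{i,x}t_{ix}\le T,\quad t_{ix}\ge0\tag{2}$$

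has value at most $E'$. An optimal vertex has at most $n+1$ positive variables, and each user needs at least one. ∎

Problem (2) is a linear multiple-choice knapsack problem, solvable in $O(n|\mathcal X|)$ arithmetic operations [10]. The next lemma reduces all regular rates to a two-parameter family.

**Lemma 2.** *Let $R$ be regular and $P,\nu>0$. There are $A,B\ge0$, not both zero, such that $F(x)=(A\sqrt x-B/\sqrt x)^2$ satisfies*

$$\frac{x+\nu}{R(x)}\le\frac{P+\nu}{R(P)}+F(x)-F(P)\quad\text{for all }x>0,\tag{3}$$

*and*

$$\frac{1+\nu P}{R(P)}\ge(A+B)^2,\qquad\frac{1+\nu}{R(P)}\ge\Big(A+\frac B{\sqrt P}\Big)^2.\tag{4}$$

*Proof.* Let $ax+b$ be a supporting line of $x/R(x)$ at $P$. It is positive on $(0,\infty)$, so $a,b\ge0$. Thus

$$1/R(x)\le a+b/x,\quad\text{with equality at }x=P.\tag{5}$$

Put $A=\sqrt a$ and $B=\sqrt{\nu b}$. The function $(x+\nu)(a+b/x)$ differs from $F(x)$ by a constant, which gives (3). For (4), expand the left sides using $1/R(P)=a+b/P$. Then apply $\nu aP+b/P\ge2AB$ and $\nu a+b/P\ge2AB/\sqrt P$. ∎

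### B. Fixed Offsets

Let $\delta=\pi/(2m+2)$.

**Algorithm 1: Tangent-Ladder Algorithm**

1. Obtain $D_1,\dots,D_n$ and $E$ from the reference policy.
2. Set $\mathcal X=\big\{\min\{(E/T)\tan^2(j\delta),\,P_{\max}\}:j=1,\dots,m\big\}$.
3. Find an optimal vertex of (2) with $s=1/\cos^2\delta$.
4. Serve user $i$ for $t_{ix}$ seconds at each power $x\in\mathcal X$.

**Theorem 1.** *For any regular rates and any reference allocation, Algorithm 1 retains the fraction $\cos^2\frac{\pi}{2m+2}$ and splits at most one user.*

*Proof.* Choose the unit of power so that $E=T$. Put $\varepsilon=\tan^2\delta$ and $u_j=\tan(j\delta)$, with $u_0=0$ and $u_{m+1}=\infty$. Fix $\nu>0$ and a user with rate $R$ and reference power $P$. Take $A,B,F$ from Lemma 2, and let $z=B/A\in[0,\infty]$.

The intervals $[u_{j-1}u_j,\,u_ju_{j+1}]$, $j=1,\dots,m$, cover $[0,\infty]$. Choose one that contains $z$. The expression

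$$\frac{Au_j-B/u_j}{A+B}=\frac{u_j^2-z}{u_j(1+z)}$$

decreases in $z$. By the subtraction formula for the tangent, it equals $\tan\delta$ at the left endpoint and $-\tan\delta$ at the right endpoint. Therefore $F(u_j^2)\le\varepsilon(A+B)^2$.

Let $x=\min\{u_j^2,P_{\max}\}\in\mathcal X$. This point lies between $P$ and $u_j^2$, and $F$ is convex and nonnegative. Hence $F(x)\le F(P)+\varepsilon(A+B)^2$. By (3) and (4),

$$\frac{x+\nu}{R(x)}\le\frac{P+\nu+\varepsilon(1+\nu P)}{R(P)}.$$

Multiply by $D_i$ and sum over the users. The left side of (1) is then at most

$$E+\nu T+\varepsilon(T+\nu E)=(1+\varepsilon)(E+\nu T).$$

Lemma 1 applies with $E'=E$ and $s=1+\varepsilon=1/\cos^2\delta$. ∎

For example, two levels, at one third of the mean power and at three times the mean power, always retain three quarters of the payload. The next theorem shows that the ladder cannot be improved on the class of regular rates.

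**Theorem 2.** *For every ladder of $m$ offsets other than $p_j=\tan^2(j\delta)$, there is a slot with $m+1$ equal-length packets and regular rates in which the ladder retains strictly less than $\cos^2\delta$. This holds even if all users may be split.*

*Proof.* Write $p_j=\tan^2\theta_j$, and set $\theta_0=0$ and $\theta_{m+1}=\pi/2$. For $j=0,\dots,m$ define

$$\delta_j=\theta_{j+1}-\theta_j,\qquad c_j=\cos\theta_j\cos\theta_{j+1},\qquad s_j=\sin\theta_j\sin\theta_{j+1}.$$

Let user $j$ have one unit of data, which at power $x$ takes time

$$t_j(x)=\tan\delta_j\,\big(c_j^2+s_j^2/x\big).$$

The rate $1/t_j$ is regular, because $x\,t_j(x)$ is affine.

For $1\le j\le m-1$, use the reference power $s_j/c_j$. Since $c_j+s_j=\cos\delta_j$, user $j$ takes time $c_j\sin\delta_j$ and energy $s_j\sin\delta_j$. Fix $\xi>0$. User $0$ takes time $c_0\sin\delta_0$ at every power, and we choose its power so that its energy is $\xi$. User $m$ takes energy $s_m\sin\delta_m$ at every power, and we choose its power so that its time is $\xi$.

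Let $T$ be the total time, and take $P_{\max}$ large enough to be inactive. Using $s_0=c_m=0$,

$$T-E=\sum_j\sin\delta_j\cos(\theta_j+\theta_{j+1})=\frac12\sum_j(\sin2\theta_{j+1}-\sin2\theta_j)=0 .$$

The available levels are therefore exactly $p_1,\dots,p_m$. Also $T+E=\frac12\sum_j\sin2\delta_j+2\xi$.

At power $x=\tan^2\theta$, the time plus energy of user $j$ is

$$(1+x)t_j(x)=\tan\delta_j\Big(\frac{c_j^2}{\cos^2\theta}+\frac{s_j^2}{\sin^2\theta}\Big).$$

For $1\le j\le m-1$, this function is convex in $x$ and equals $\tan\delta_j$ at both $p_j$ and $p_{j+1}$. For $j=0$ it is increasing and equals $\tan\delta_0$ at $p_1$. For $j=m$ it is decreasing and equals $\tan\delta_m$ at $p_m$. In each case it is at least $\tan\delta_j$ at every available level. Any retained fraction therefore satisfies

$$\alpha\le\frac{\frac12\sum_j\sin2\delta_j+2\xi}{\sum_j\tan\delta_j}.$$

The $\delta_j$ lie in $(0,\pi/2)$, have mean $\delta$, and are not all equal. On this interval $\sin2t$ is strictly concave and $\tan t$ is strictly convex. By Jensen's inequality, the right side is below $\sin\delta\cos\delta/\tan\delta=\cos^2\delta$ for small $\xi$. ∎

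The rates in this construction are not Shannon rates. We now return to the exact model of [1] and give the BS more freedom.

### C. Free Levels and the Length of the Lambert Curve

Let $\alpha_m$ be the supremum of the fractions that can be retained in every slot with Shannon rates, using at most $m$ distinct powers and no splitting. The worst case is over $n$, the gains, $P_{\max}$ and the reference allocation.

**Theorem 3.** *We have $\alpha_1=1/2$, and $\alpha_m\ge\cos^2\frac{\pi}{2m}$ for $m\ge2$. Moreover,*

$$\lim_{m\to\infty}m^2(1-\alpha_m)=\frac{\ell^2}{24},\qquad\ell=\int_0^\infty\log\frac{t^2}{t^2-1+e^{-t^2}}\,dt.\tag{6}$$

*The converse bounds hold even if splitting is allowed and the slot contains only RT packets of equal length.*

We begin with the geometry of the Lambert policy. Let $R(x)=\log(1+\gamma x)$ and $\eta(r)=(1-e^{-r})/r$. The function $\eta$ decreases from $1$ to $0$, so

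$$\frac{d}{d\log x}\log\frac{1+x}{R(x)}=\frac{x}{1+x}-\eta(R(x))\tag{7}$$

increases strictly from $-1$ to $1$. Hence $(1+x)/R(x)$ is log-convex in $\log x$ and has a unique minimizer $P$. With $r=R(P)$,

$$\frac P{1+P}=\eta(r),\qquad\gamma=(r-1)e^r+1.\tag{8}$$

This is the Lambert policy of [1] at time price $1$. At price $\phi$, the minimizer of $(x+\phi)/R(x)$ has the rate given by $\phi\gamma=(r-1)e^r+1$.

We say that a user satisfying (8) is *on the Lambert curve*. Each $P>0$ determines exactly one such gain. For that gain, put

$$g(P,x)=\frac{(1+x)R(P)}{(1+P)R(x)}-1\ge0 .$$

The derivative of (7) with respect to $\log x$, at $x=P$, is $\eta(1-\eta)-\eta(e^{-r}-\eta)=r\eta^2$. We therefore define the arc length $\sigma(P)$ by $\sigma(0^+)=0$ and

$$d\sigma=\sqrt r\,\eta\;d\log P=\frac{\sqrt r\,d\eta}{1-\eta}.$$

Integration by parts shows that the total length is $-\int_0^\infty\log(1-\eta(r))\,d\sqrt r=\ell$. The boundary terms vanish and the integral converges, since $1-\eta\sim r/2$ at zero and $\eta\sim1/r$ at infinity. Thus $\sigma$ is a diffeomorphism from $(0,\infty)$ onto $(0,\ell)$. Uniformly for $P,x$ in a compact subset of $(0,\infty)$,

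$$g(P,x)=\tfrac12\big(\sigma(x)-\sigma(P)\big)^2+O\big(|\sigma(x)-\sigma(P)|^3\big).\tag{9}$$

Give user $i$ the weight $w_i=(1+P_i)\mu_i$. To *merge* a group $G$ of users, send all of their data at the single power $x_G=\sum_G\mu_iP_i/\sum_G\mu_i$.

**Lemma 3.** *Merging a group on the Lambert curve multiplies its time and its energy by the same factor*

$$s_G=1+\frac{\sum_Gw_i\,g(P_i,x_G)}{\sum_Gw_i}.\tag{10}$$

*If the angles $\arctan\sqrt{P_i}$ of the group lie in an interval of length $\Delta\le\pi/2$, then $s_G\le1+\sin^2\Delta$.*

*Proof.* The ratio of energy to time is $x=x_G$ both before and after merging. Time and energy therefore grow by the same factor as their sum, which is (10).

For a user on the curve, the tangent line in (5) has $a=1/((1+P)R(P))$ and $b=P^2a$. Its time is thus multiplied by at most

$$\frac{1+P^2/x}{1+P}=\frac1x\Big(P-1+\frac{1+x}{1+P}\Big).$$

Let $P_-$ and $P_+$ be the extreme powers in $G$. Bound $1/(1+P)$ by its chord on $[P_-,P_+]$, and average with the weights $\mu_i$, under which $P$ has mean $x$. This gives

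$$s_G-1\le\frac{(x-P_-)(P_+-x)}{x(1+P_-)(1+P_+)}\le\frac{(\sqrt{P_+}-\sqrt{P_-})^2}{(1+P_-)(1+P_+)}.$$

The last expression equals $\sin^2(\arctan\sqrt{P_+}-\arctan\sqrt{P_-})$. ∎

*Proof of Theorem 3.*

*Step 1: achievability for each $m$.* Theorem 1 with one level gives $\alpha_1\ge1/2$. For $m\ge2$, apply it with $m-1$ levels and serve the split user at its time-averaged power. By concavity of the Shannon rate, that user receives at least as much data. Hence $\alpha_m\ge\cos^2\frac\pi{2m}$.

*Step 2: asymptotic achievability.* For a price $\phi>0$, send each $D_i$ at the power that minimizes $(x+\phi)/R_i(x)$ on $(0,P_{\max}]$. The total time is continuous in $\phi$, tends to infinity as $\phi\to0$, and is at most $T$ for large $\phi$. Choose $\phi$ so that it equals $T$. This allocation minimizes energy $+\,\phi\cdot$time, so its energy is at most $E$.

Take it as the new reference, and rescale power so that $\phi=1$. Every user is now either on the Lambert curve or at $P_{\max}$. The users at $P_{\max}$ keep their allocation and occupy one level. We group the others by their angle $\arctan\sqrt{P_i}$. Fix a small $\rho>0$ and let $h\to0$. Implied constants below depend only on $\rho$.

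Cut the two end ranges $(0,\rho)$ and $(\pi/2-\rho,\pi/2)$ into at most $10\rho/h+2$ intervals of length at most $h/5$. By Lemma 3, merging the users in each interval gives $s_G\le1+h^2/25$.

The remaining powers lie in a compact interval. Divide it into $J=J(\rho)$ blocks, in each of which the power varies by a factor of at most $1+\rho$. In each block, form groups using a grid of spacing $h$ in the coordinate $\sigma$. This creates at most $\ell/h+2J$ groups in total.

Within one group, the normalized weights $w_i$ and $\mu_i$ agree up to factors $1+O(h)$, and $\sigma$ is affine up to an error $O(h^2)$. So $\sigma(x_G)$ is within $O(h^2)$ of the $w$-weighted mean of the $\sigma(P_i)$. That mean minimizes the weighted sum of squared distances. If $\sigma_G$ is the midpoint of the grid cell, (9) and (10) give

$$(s_G-1)\sum_Gw_i\le\sum_Gw_i\Big[\tfrac12\big(\sigma(P_i)-\sigma_G\big)^2+O(h^3)\Big].$$

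Under a uniformly random shift of the grid, each squared distance has mean $h^2/12$. Each block therefore has a shift for which the $w$-weighted average of $s_G-1$ is at most $h^2/24+O(h^3)$.

Within a block, both $\mu_i/w_i$ and $\mu_iP_i/w_i$ vary by a factor of at most $1+\rho$. Since $s_G\ge1$, the time and the energy of the block each grow by a factor of at most

$$s=1+(1+\rho)h^2/24+O(h^3).$$

The end groups obey the same bound. Dividing all durations by $s$ retains the fraction $1/s$, and no merged power exceeds $P_{\max}$.

The number of levels is at most $(\ell+10\rho)/h+2J+3$. Set this equal to $m$, let $m\to\infty$, and then let $\rho\to0$. We obtain $\limsup m^2(1-\alpha_m)\le\ell^2/24$.

*Step 3: asymptotic converse.* Consider RT users on the Lambert curve with a common packet length $L$, chosen so that $\sum_i\mu_i=T$. Then $\sum_iw_i=T+E$. Adding time and energy shows that any allocation on a level set $\mathcal X$, split or not, satisfies

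$$\frac1\alpha\ge1+\frac{\sum_iw_i\min_{x\in\mathcal X}g(P_i,x)}{\sum_iw_i}.\tag{11}$$

Fix $\rho\in(0,1)$ and a compact interval $I\subset(0,\ell)$. By (7), $g(P,x)$ increases as $x$ moves away from $P$. Together with (9), this gives a $\tau>0$ such that

$$g(P,x)\ge\tfrac{1-\rho}{2}\min\{|\sigma(x)-\sigma(P)|,\tau\}^2\quad\text{whenever }\sigma(P)\in I,\ x>0 .$$

Let $d(y)$ be the distance from $y$ to a set of $m$ real numbers. The set $\{d\le t\}$ has measure at most $2mt$. Whenever $|I|/(2m)\le\tau$, it follows that

$$\frac1{|I|}\int_I\min\{d,\tau\}^2\,dy\ge\int_0^{|I|/2m}2t\Big(1-\frac{2mt}{|I|}\Big)dt=\frac{|I|^2}{12m^2}.\tag{12}$$

Place the $n$ values $\sigma(P_i)$ at equally spaced quantiles of the density on $I$ proportional to $r/(1+P)$. Since $w_i=L(1+P_i)/r_i$, their normalized weighted empirical measure converges to the uniform law on $I$ as $n\to\infty$. The functions $\min\{d,\tau\}^2$ are uniformly bounded and uniformly Lipschitz, so their averages converge uniformly over all level sets.

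Hence $1/\alpha_m\ge1+(1-\rho)|I|^2/(24m^2)$ for all large $m$. Letting $\rho\to0$ and $|I|\to\ell$ proves (6).

*Step 4: converse for one level.* Use two classes of users on the curve, one with $r\to\infty$ and one with $r\to0$. Choose the class sizes so that the ratio of their total weights tends to one. By (8), for fixed $x$, $g(P,x)$ tends to $x$ in the first class and to $1/x$ in the second.

For $\mathcal X=\{x\}$, the right side of (11) is convex in $\log x$. It converges pointwise to $1+(x+1/x)/2$, which tends to infinity at both ends. Its infimum over $x$ therefore converges to $2$, so $\alpha_1\le1/2$. ∎

In the slots of Step 4, $E/T\to1$. For the levels of Algorithm 1 with $P_{\max}$ inactive, the right side of (11) then tends to $1+\tan^2\delta$. Theorem 1 is thus exact for that ladder even with Shannon rates.

The converses also bind policies that move energy between slots. Repeat the above slots forever, require delivery ratio one, and set $P_{\rm avg}=E/T$. All packets are then delivered in a fraction one of the slots. Averaging time plus energy gives (11) with its right side minimized over level sets of size $m$. To obtain continuous fading, let each gain vary over $[\gamma_i,(1+\xi)\gamma_i]$. The reference stays feasible and rates grow by a factor of at most $1+\xi$, so the same bounds follow as $\xi\to0$.

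### D. Levels Fixed Across Slots

Theorems 1 and 3 do not depend on $\Gamma=P_{\max}/P_{\rm avg}$. This changes when the levels cannot follow the slot.

**Theorem 4.** *Let $\Gamma>1$ and $\beta=(1+\sqrt\Gamma)^{1/m}-1$.*

*(a) Suppose $\beta<2$. For regular rates and any reference policy that meets the power constraints, the fixed levels $P_{\rm avg}\big((1+\beta)^j-1\big)^2$, $j=1,\dots,m$, retain the fraction*

$$\frac{4-\beta^2}{4+3\beta^2}\ge1-\beta^2,$$

*splitting at most one user per slot.*

*(b) There is an absolute constant $c>0$ with the following property. For each $\Gamma$ there is a system with one RT user, Shannon rates and continuous fading, in which any $m$ fixed levels retain at most $\big(1+c(\log\Gamma)^2/m^2\big)^{-1}$. The levels may depend on the fading law, and splitting is allowed.*

*Consequently, for $\Gamma\ge2$ the worst-case loss is $\Theta(\min\{1,(\log\Gamma)^2/m^2\})$.*

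*Proof.* Normalize $P_{\rm avg}=1$.

(a) Put $u_j=(1+\beta)^j-1$, so that $u_0=0$ and $u_m^2=\Gamma$. Define $\varepsilon$ by $1/\varepsilon+1/4=1/\beta^2$. In the notation of Lemma 2, we claim that some level $x$ satisfies

$$F(x)\le F(P)+\varepsilon\big(A+B/\sqrt P\big)^2.\tag{13}$$

If $z=B/A\ge\Gamma$, then $F$ is nonincreasing on $(0,\Gamma]$ and $x=\Gamma$ works. Otherwise assume $A=1$ by homogeneity, and choose $j$ with $u_j^2\le z<u_{j+1}^2$. Take $x=u_j^2$ if $z<u_ju_{j+1}$, which forces $j\ge1$. Take $x=u_{j+1}^2$ otherwise. In both cases

$$\sqrt{F(x)}\le u_{j+1}-u_j=\beta(1+u_j)\le\beta(1+\sqrt z).$$

Also $\sqrt z\le\frac12(\sqrt P+z/\sqrt P)\le z/\sqrt P+\frac12\sqrt{F(P)}$. By the Cauchy–Schwarz inequality,

$$(1+\sqrt z)^2\le\Big(\frac1\varepsilon+\frac14\Big)\Big[\varepsilon\Big(1+\frac z{\sqrt P}\Big)^2+F(P)\Big],$$

which proves (13).

By (3), (4) and (13), the left side of (1) is at most $E+\nu T+\varepsilon(1+\nu)T$. Apply Lemma 1 with $s=1+\varepsilon$ and $E'=(E+\varepsilon T)/(1+\varepsilon)$. The long-run average of $E/T$ is at most one, and hence so is that of $E'/T$. Finally, $1/s=(4-\beta^2)/(4+3\beta^2)$.

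(b) Let $T=L=1$ and require delivery ratio one. Let the gain be $\gamma=(e-1)/P$, where $P$ is drawn independently in each slot with density proportional to $P^{-2}$ on $[1,\Gamma]$. Packets arrive independently with probability $1/\mathbb E[P]$. Sending each packet at power $P$ is feasible and has average power exactly one.

For a power $x$, put $v=\log(x/P)$ and $y=1+\gamma x=1+(e-1)e^v$. The function $y/(e\log y)-1$ of $v$ is positive except at $v=0$, where its second derivative is positive. It grows exponentially as $v\to\pm\infty$. It is therefore at least $c_0v^2$ for an absolute constant $c_0>0$, and

$$\frac{x+1/\gamma}{\log(1+\gamma x)}\ge\frac e\gamma(1+c_0v^2).$$

Let $d$ be the distance from $\log P$ to the logarithms of the levels. In any slot that delivers a packet of length $\alpha$,

$$\text{energy}+\frac1\gamma\ge\alpha\,\frac e\gamma\,(1+c_0d^2).$$

Average over the slots with arrivals. Undelivered packets have density zero and the right side is bounded, so they do not affect the average. Since $P+1/\gamma=e/\gamma$, the power constraint gives $1/\alpha\ge1+c_0\,\mathbb E[Pd^2]/\mathbb E[P]$.

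After weighting by $P$, the variable $\log P$ is uniform on $[0,\log\Gamma]$. Inequality (12) now proves (b) with $c=c_0/12$.

For the last assertion, note that $\beta=O((\log\Gamma)/m)$ when $\Gamma\ge2$ and $m\ge\log\Gamma$, and that the loss never exceeds one. ∎

## V. Numerical Results

The table evaluates the guarantees, rounded down. These are worst-case bounds, and no simulation is involved. The last column uses $\Gamma=2$, the ratio in the simulations of [1].

| $m$ | Offsets of Algorithm 1 (dB) | Retained, Theorem 1 | Retained, Theorem 4(a) |
|---|---|---|---|
| 1 | 0 | 0.500 | 0.200 |
| 2 | ±4.77 | 0.750 | 0.750 |
| 3 | 0, ±7.66 | 0.853 | 0.892 |
| 4 | ±2.77, ±9.76 | 0.904 | 0.941 |
| 8 | ±1.52, ±4.77, ±8.78, ±15.07 | 0.969 | 0.986 |

Numerical quadrature gives $\ell\approx3.87$ and $\ell^2/24\approx0.62$. The loss of Algorithm 1 is asymptotic to $\pi^2/(4m^2)\approx2.47/m^2$. For Shannon rates and a small target loss, this ladder therefore needs about twice as many levels as the best scheme that redesigns its levels in every slot.

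## VI. Conclusions

Varying the power within a slot, as the Lambert policy does, can at most double the payload, and this factor is sharp. With $m$ levels per slot the worst-case loss is of order $m^{-2}$, whatever the number of users and the spread of their gains. The reason is that the Lambert curve has finite length in the metric that measures rounding loss, and this length determines the sharp constant. If the levels are fixed across slots, the number needed for a given loss grows with the logarithm of the peak-to-average ratio. For Shannon rates, the exact values of $\alpha_m$ for $m\ge2$ and the best ladder of $m\ge2$ fixed offsets remain open.
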